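# Well-Posedness on All Cones and a Stable Three-Step Iteration Scheme with Errors for Nonmonotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the continuous mappings of a real Hilbert space whose complementarity problem has, on every closed convex cone, a unique solution depending $1/h$-Lipschitz continuously on the constant term. Apart from a sign condition, it suffices to test subspaces of dimension one and two. Such mappings need not be monotone, and the three-step scheme of Liu and Kang can be unstable for them for every choice of parameters. For the $L$-Lipschitz members of the class we construct a three-step scheme with errors, containing a dilation step, which is strongly convergent and stable when the errors tend to zero. With $\kappa=L/h$, it attains accuracy $\varepsilon$ after $O(\kappa\log(2\kappa)\log(2\kappa R/\varepsilon))$ evaluations in any dimension, where $R=\|F0\|/h$ for the mapping $F$. For small $\varepsilon$ this is within a factor $O(\log 2\kappa)$ of what linear span methods need for strongly monotone problems.

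**Mathematics Subject Classification:** 47J20, 49J40, 90C33

**Keywords:** Nonlinear complementarity problem, conically monotone mapping, three-step iteration scheme with errors, stability, weak stability

## 1 Introduction and Preliminaries

The change of variables technique of van Bokhoven [15] turns a complementarity problem into a fixed point problem. Liu and Kang [9] applied it to mappings $Fu=N(Tu,Au)$ on a Hilbert space. They obtained existence and uniqueness of the solution, and studied the convergence, stability and weak stability of a three-step scheme with errors. Their hypotheses make $F$ strongly monotone. These hypotheses do not mention the cone, and they survive the addition of a constant to $F$. The problem is therefore well posed on all cones and for all constant terms at once.

We ask for the converse. *Which mappings are well posed on all cones, and is this property alone enough for a fast and stable iteration?* If cones are replaced by convex sets, or if $F$ is affine, only strongly monotone mappings qualify. For nonlinear mappings and cones the answer is different. Theorem 2.1 identifies the continuous mappings in question by a two-point inequality. Example 2.4 shows that they need not become monotone after any rescaling along rays, and Theorem 2.5 shows that schemes with prescribed coefficients fail on them. Nevertheless, Theorems 3.3 and 3.5 show that in the Lipschitz case they can be solved stably, at the cost of a strongly monotone problem up to logarithmic factors.

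Converse theorems for linear operators are due to Markus for Galerkin methods (see [2]) and to Ernst and Théra [4] for variational inequalities. Unique solvability on the fixed cone $\mathbb R^n_+$ was characterized by Megiddo and Kojima [10]. Our inequality is modelled on Moré's uniform $P$-property [11]. It is a quantitative form of pseudomonotonicity of $F^{-1}$, that is, of the weak axiom of revealed preference (see [7]). On the algorithmic side, the extragradient method [8] converges linearly for strongly monotone problems [14]. Beyond monotonicity, a much studied hypothesis is the weak Minty condition [3], for which Alacaoglu, Kim and Wright [1] reach the parameter range $\varrho<1/L$. Our class contains problems outside that range. Our scheme combines an extragradient step with a radial normalization in the spirit of Nehari [12]. We have not found the class or the scheme in the literature.

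Let $H$ be a real Hilbert space and $K\subset H$ a closed convex cone. Write $K^*=\{y:\langle y,x\rangle\ge0\ \forall x\in K\}$ and $x^+=P_Kx$. The projection $P_K$ is nonexpansive and positively homogeneous, and $x^+$ is characterized by
$$x^+\in K,\qquad x^+-x\in K^*,\qquad \langle x^+-x,x^+\rangle=0. \tag{1.1}$$
Moreover, $\|x^+\|=\max\{\langle x,\omega\rangle:\omega\in K,\ \|\omega\|\le1\}$. For $F:K\to H$, problem $CP(F,K)$ is to find $u$ with
$$u\in K,\qquad Fu\in K^*,\qquad\langle Fu,u\rangle=0. \tag{1.2}$$

**Definition 1.1.** Let $h>0$ and $C(u,v)=\{su-tv:s,t\ge0\}$. A mapping $F$ is *$h$-conically monotone on $K$* if
$$\|P_{C(u,v)}(Fu-Fv)\|\ge h\|u-v\|,\qquad\forall u,v\in K. \tag{1.3}$$
Equivalently, for $u\ne v$ there is a unit vector $\omega\in C(u,v)$ with $\langle Fu-Fv,\omega\rangle\ge h\|u-v\|$.

Strong monotonicity is the case $\omega=(u-v)/\|u-v\|$. Adding a constant to $F$ preserves (1.3).

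**Lemma 1.2.** *Let $F$ be $h$-conically monotone on $K$. Then*

(a) *$\langle Fv-F0,v\rangle\ge h\|v\|^2$ for all $v\in K$;*

(b) *if $u$ solves $CP(F+q,K)$ and $v$ solves $CP(F+q',K)$, then $h\|u-v\|\le\|q-q'\|$;*

(c) *if $u$ solves $CP(F,K)$, $y\in K$ and $\langle Fy,y\rangle=0$, then*
$$-\langle Fy,u\rangle\ge h\|y-u\|\operatorname{dist}(u,\mathbb R_+y). \tag{1.4}$$

*Proof.* Part (a) is (1.3) for the pair $(v,0)$. For (b), every $\omega\in C(u,v)$ satisfies $\langle Fu+q,\omega\rangle\le0\le\langle Fv+q',\omega\rangle$. Hence $\langle Fu-Fv,\omega\rangle\le\langle q'-q,\omega\rangle$.

For (c) we may assume $y\ne u$. There is a unit vector $\omega=sy-tu$ with $s,t\ge0$ and
$$h\|y-u\|\le\langle Fy-Fu,\omega\rangle=-t\langle Fy,u\rangle-s\langle Fu,y\rangle\le-t\langle Fy,u\rangle .$$
Thus $t>0$, and $1/t=\|(s/t)y-u\|\ge\operatorname{dist}(u,\mathbb R_+y)$. $\square$

**Lemma 1.3.** *If $F$ is continuous and $h$-conically monotone on $K$, then $CP(F,K)$ has exactly one solution.*

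*Proof.* Uniqueness follows from Lemma 1.2(b). Let $E\subset K$ be a finitely generated cone. A variational inequality with a continuous mapping on a nonempty compact convex subset of $\mathbb R^n$ has a solution [6]. Apply this on the intersection of $E$ with a closed ball about $0$ of radius greater than $\|F0\|/h$. The solution $u_E$ satisfies $\langle Fu_E,u_E\rangle\le0$, so $\|u_E\|\le\|F0\|/h$ by Lemma 1.2(a). The ball constraint is inactive, and $u_E$ solves $CP(F,E)$.

Order these cones by inclusion and pass to a subnet of $\{u_E\}$ converging weakly to some $u\in K$. Fix one such cone $E_0$ containing $u$, and put $y=u_{E_0}$. For $E\supset E_0$, inequality (1.4) on $E$ gives
$$h\operatorname{dist}(u_E,\mathbb R_+y)^2\le-\langle Fy,u_E\rangle\longrightarrow-\langle Fy,u\rangle\le0 .$$
So the components of $u_E$ orthogonal to $y$ tend to zero in norm, and the subnet converges strongly. Each $k\in K$ belongs to $E$ eventually. By continuity, $\langle Fu,k\rangle\ge0$ and $\langle Fu,u\rangle=0$. $\square$

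Suppose now that $F$ is $L$-Lipschitz continuous on $K$. If $F0\in K^*$, then $0$ solves (1.2). Otherwise put
$$\lambda=\frac1{2L},\qquad b=(-F0)^+\neq0,\qquad a=\frac b{\|b\|},\qquad Qw=w-\langle w,a\rangle a .$$
For $x,d\in K$, $w\in H$ and $t\ge0$, define
$$Y(x)=(x-\lambda Fx)^+,\qquad \psi_d(t)=\langle F(Y(td)),Y(td)\rangle,$$
$$W(t,w)=Qw+\sqrt{\max\{t^2-\|Qw\|^2,0\}}\;a .$$
When $\|w\|\le t$, the map $W$ moves $w$ in the direction $a$ until its length is $t$.

**Algorithm 1.4.** Let $z_0\in H$. For $n\ge0$, put $d_n=z_n^+/\|z_n^+\|$, with $d_n=a$ if $z_n^+=0$. Choose any zero $t_n\ge0$ of $\psi_{d_n}$, and compute
$$\begin{aligned}
x_n&=t_nd_n+s_n,\\
y_n&=x_n^+-\lambda F(x_n^+)+r_n,\\
z_{n+1}&=W\big(\|x_n^+\|,\,(x_n^+-\lambda F(y_n^+))^+\big)+p_n .
\end{aligned} \tag{1.5}$$
Here $s_n,r_n,p_n\in H$ are errors, and we write $\eta_n=\|s_n\|+\|r_n\|+\|p_n\|$. An inexact computation of $t_n$ is covered by $s_n$.

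**Definition 1.5.** ([5], [17]) Consider an iteration scheme with intended limit $z$. For an arbitrary sequence $\{f_n\}\subset H$, let $\varepsilon_n$ be the distance from $f_{n+1}$ to the result of the $n$th step applied to $f_n$. The scheme is *stable* if $\varepsilon_n\to0$ implies $f_n\to z$. Given $\{\alpha_n\}\subset[0,1]$, it is *weakly stable* if $f_n\to z$ whenever $\varepsilon_n=\varepsilon_n'+o(\alpha_n)$ with $\sum|\varepsilon_n'|<\infty$.

## 2 Well-Posedness on All Cones

**Theorem 2.1.** *Let $F:H\to H$ be continuous and $h>0$. The following statements are equivalent:*

(a) *for every closed convex cone $K$ and every $q\in H$, problem $CP(F+q,K)$ has a unique solution $u_K(q)$, and $h\|u_K(q)-u_K(q')\|\le\|q-q'\|$ for all $q,q'\in H$;*

(b) *$\langle Fu-F0,u\rangle\ge0$ for all $u\in H$, and for every subspace $V$ with $\dim V\le2$,*
$$\|P_V(Fu-Fv)\|\ge h\|u-v\|,\qquad\forall u,v\in V; \tag{2.1}$$

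(c) *$F$ is $h$-conically monotone on $H$.*

*Proof.* Lemmas 1.2(b) and 1.3 show that (c) implies (a).

Assume (a). Each $u\in V$ equals $u_V(-P_VFu)$, which gives (2.1). If $\langle Fu-F0,u\rangle<0$, then both $0$ and $u$ solve $CP(F-Fu,\mathbb R_+u)$, a contradiction. Hence (b) holds.

Assume (b) and, without loss of generality, $F0=0$. For a unit vector $e$, the function $\phi_e(t)=\langle F(te),e\rangle$ is continuous, injective by (2.1), and satisfies $t\phi_e(t)\ge0$. It is therefore increasing, and
$$\phi_e(t)-\phi_e(t')\ge h(t-t'),\qquad t\ge t'. \tag{2.2}$$
This proves (1.3) for linearly dependent $u,v$.

Let $u,v$ span a plane $V$, and put $f=P_VF|_V$. By (2.1), $f$ is injective and has closed range. By invariance of domain it is a homeomorphism of $V$, and $g=f^{-1}$ is $1/h$-Lipschitz. Write
$$fu-fv=p+m,\qquad p=P_{C(u,v)}(fu-fv)=P_{C(u,v)}(Fu-Fv).$$
By (1.1), $m\perp p$ and $\langle m,u\rangle\le0\le\langle m,v\rangle$. If $m=0$, then (1.3) is (2.1). Otherwise use coordinates in an orthonormal basis $e_1,e_2$ of $V$ with $e_2=m/\|m\|$.

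By (2.2), the curve $\Gamma=f(\mathbb Re_1)$ is the graph of a continuous function $\gamma:\mathbb R\to\mathbb R$ with $\gamma(0)=0$. Also, $\xi\mapsto g(\xi,\gamma(\xi))=\phi_{e_1}^{-1}(\xi)e_1$ is $1/h$-Lipschitz. The homeomorphism $g$ maps the two components of $V\setminus\Gamma$ onto the two open half-planes bounded by $\mathbb Re_1$. The point $e_2$ lies above $\Gamma$, and $x=g(e_2)\ne0$ satisfies $\langle e_2,x\rangle=\langle fx,x\rangle>0$ by (2.2). Thus the region above $\Gamma$ corresponds to the upper half-plane.

Write $fv=(\xi_0,\zeta_0)$ and $fu=(\xi_1,\zeta_1)$. Since $\langle u,e_2\rangle\le0\le\langle v,e_2\rangle$, we obtain
$$\gamma(\xi_0)\le\zeta_0<\zeta_1\le\gamma(\xi_1),\qquad|\xi_1-\xi_0|=\|p\|.$$
Choose $\xi'$ between $\xi_0$ and $\xi_1$ with $\gamma(\xi')=\zeta_0$. Then choose $\xi''$ between $\xi'$ and $\xi_1$ with $\gamma(\xi'')=\zeta_1$. Move from $fv$ horizontally to $(\xi',\zeta_0)$, along $\Gamma$ to $(\xi'',\zeta_1)$, and horizontally to $fu$. Applying $g$ to the three pieces gives
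$$h\|u-v\|\le|\xi_0-\xi'|+|\xi'-\xi''|+|\xi''-\xi_1|=\|p\|.$$
This proves (c). $\square$

**Remark 2.2.** An affine mapping satisfying (c) is $h$-strongly monotone, by Lemma 1.2(a). So is any mapping for which the estimate in (a) holds for variational inequalities on all segments. Indeed, let $e=(u-v)/\|u-v\|$ and $c=\max\{\langle Fu-Fv,e\rangle,0\}$. On $[u,v]$, the points $u$ and $v$ are solutions for $q=-Fu$ and $q'=-Fu+ce$, respectively. Hence $c\ge h\|u-v\|$.

For cones there are further examples. Let $M$ be $h$-strongly monotone, and let $\Phi u=c(u)u$ with $c(u)>0$ and $\|\Phi u-\Phi v\|\ge\nu\|u-v\|$. Then $M\circ\Phi$ is $h\nu$-conically monotone, because $\Phi u-\Phi v\in C(u,v)$. Example 2.4 shows that these do not exhaust the class.

In the rest of this section $H=\mathbb C$, regarded as a real plane, and $\chi=\arg u$.

**Lemma 2.3.** *Let $\mu$ be smooth and $2\pi$-periodic, with $\operatorname{Re}\mu>0$ and $|\mu|^2+\operatorname{Im}(\mu'\bar\mu)>0$. Then $Fu=\mu(\chi)u$, with $F0=0$, is Lipschitz continuous and $h$-conically monotone on $\mathbb C$ for some $h>0$.*

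*Proof.* The function $\chi+\arg\mu(\chi)$ has positive derivative and induces a diffeomorphism of the circle. So $F$ is a positively homogeneous homeomorphism, and $F,F^{-1}$ are smooth away from $0$. Their derivatives are homogeneous of degree zero, so both maps are Lipschitz. Each $\phi_e$ is piecewise linear with slopes at least $\min\operatorname{Re}\mu$. Thus Theorem 2.1(b) holds. $\square$

**Example 2.4.** Let $Fu=(4+3\cos4\chi+12i)u$. Here $\operatorname{Re}\mu\ge1$ and $\operatorname{Im}(\mu'\bar\mu)\ge-144$, so Lemma 2.3 applies. We claim that there is no positive function $c$ with
$$\langle Fu-Fv,\;c(u)u-c(v)v\rangle\ge0,\qquad\forall u,v .$$
We have $F(1)=7+12i$, $F(2+2i)=-22+26i$ and $F(i)=-12+7i$. The inequality would give
$$29c(1)\ge30c(2+2i),\qquad18c(2+2i)\ge19c(i),$$
so $c(1)>c(i)$. Since $F(iu)=iFu$, the same argument yields $c(1)>c(i)>c(-1)>c(-i)>c(1)$, which is impossible.

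With $Sz=z^+-\frac\rho2F(z^+)$ and without errors, the scheme of [9] reads
$$\begin{aligned}
x_n&=(1-\gamma_n)z_n+\gamma_nSz_n,\\
y_n&=(1-\beta_n)x_n+\beta_nSx_n,\\
z_{n+1}&=(1-\alpha_n)z_n+\alpha_nSy_n .
\end{aligned}\tag{2.3}$$
The proofs in [9] use $(1-\beta_n)z_n$ in the second line. The next theorem covers both versions.

More generally, say that a scheme has *prescribed coefficients* if it starts from one point $z_0$ and each new point is either the projection of an earlier point or a combination $\sum a_jz_j+\sum b_jFz_j$ of earlier ones. Here $\sum a_j=1$, and the real numbers $a_j,b_j$ may depend on the step, on $h$ and on $L$, but on nothing else. This includes (2.3) and the extragradient, inertial and anchored methods with preassigned parameters.

**Theorem 2.5.** *Let $K\subset\mathbb C$ be a closed convex cone with $1$ in its interior. For $\varphi\in[0,\pi]$ put*
$$F_\varphi u=(1+i)\big(e^{-k\sin\chi}u-1\big),\qquad k=2-2\sqrt2\cos\varphi .$$
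*These mappings are $L$-Lipschitz and $h$-conically monotone with $h,L$ independent of $\varphi$, and $1$ solves $CP(F_\varphi,K)$. Moreover:*

(a) *for $\varphi=5\pi/6$, every $\rho>0$ and all $\alpha_n,\beta_n,\gamma_n\in[0,1]$, a sequence generated by (2.3) converges to the fixed point $1$ of $S$ only if it reaches it in finitely many steps, and (2.3) is not weakly stable;*

(b) *for every scheme with prescribed coefficients and every $n$, there is $\varphi$ such that $\limsup_{z_0\to1}|z_n-1|/|z_0-1|\ge1$.*

*Proof.* Lemma 2.3 applies to $F_\varphi-F_\varphi0$, since $\mu'/\mu$ is real. The bounds in its proof are uniform in $\varphi$ by compactness. We have $F_\varphi(1)=0$, and $P_K$ is the identity near $1$. The Jacobian at $1$ is
$$J=\begin{pmatrix}1&-1-k\\1&1-k\end{pmatrix},$$
with trace $2\sqrt2\cos\varphi$ and determinant $2$. Its eigenvalues are $\sqrt2e^{\pm i\varphi}$.

(a) In a suitable real-affine coordinate $\xi\in\mathbb C$ centred at $1$, the map $S$ is $\xi\mapsto w\xi+O(|\xi|^2)$, where $w=1+\rho e^{i\pi/6}/\sqrt2$. The binomial formula gives $\operatorname{Re}w^j\ge1+\rho\sqrt6/4$ for $j=1,2,3$. Uniformly in the parameters,
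$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\big(\pi_n\xi_n+O(|\xi_n|^2)\big),$$
where $\pi_n$ is a convex combination of $w,w^2,w^3$. Hence $|\xi_{n+1}|\ge|\xi_n|$ whenever $\xi_n$ lies in a fixed neighbourhood of $0$. This proves the first assertion.

Now take $f_0\neq1$. Let $f_{n+1}$ be the exact step from $f_n$, except that $f_{n+1}=1+2^{-n}$ if this step gives $1$. Then $\sum\varepsilon_n<\infty$ and $f_n\ne1$. If $f_n\to1$, all late steps would be exact and would not decrease $|\xi|$, a contradiction.

(b) By induction, the map $z_0\mapsto z_n$ fixes $1$ and has derivative $\Pi_n(J)$ there, where $\Pi_n$ is a real polynomial independent of $\varphi$ with $\Pi_n(0)=1$. By the maximum principle, $|\Pi_n(\sqrt2e^{i\varphi})|\ge1$ for some $\varphi\in[0,\pi]$. For this $\varphi$ we have $\|\Pi_n(J)\|\ge1$. $\square$

**Remark 2.6.** For $\varphi=\pi$, test the weak Minty inequality $\langle Fx,x-1\rangle\ge-\varrho|Fx|^2$ along an eigenvector of $J$ as $x\to1$. This gives $\varrho\ge1/\sqrt2\ge1/L$. So the problem lies outside the range of [1], and it is not pseudomonotone.

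## 3 Convergence, Stability and Weak Stability

Throughout this section, $F:K\to H$ is $L$-Lipschitz and $h$-conically monotone on $K$, and $F0\notin K^*$. Nothing is assumed outside $K$. Let $u\neq0$ be the solution given by Lemma 1.3, and put
$$e=\frac u{\|u\|},\qquad\kappa=\frac Lh\ge1,\qquad R=\frac{\|F0\|}h,\qquad\theta=1-\frac1{32\kappa}.$$
By (1.1) and Lemma 1.2(a), $\langle b,u\rangle\ge\langle-F0,u\rangle\ge h\|u\|^2$. Since $(-Fu)^+=0$, we also have $\|b\|\le\|Fu-F0\|\le L\|u\|$. Therefore
$$h\|u\|\le\|b\|\le L\|u\|,\qquad\langle a,e\rangle\ge1/\kappa. \tag{3.1}$$

The main point is that an exact step contracts the distance between *directions*.

**Lemma 3.1.** *Let $d\in K$ be a unit vector and $\delta=\|d-e\|$. Then $\psi_d(0)<0$ and $\psi_d(t)>0$ for $t>3R$, so the continuous function $\psi_d$ has a zero. For any zero $t$, put*
$$x=td,\qquad y=Y(x),\qquad w=(x-\lambda Fy)^+,\qquad z=W(t,w).$$
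*Then $\|u\|/(8\kappa)\le t\le3R$, $\|w\|\le t$, $z\in K$, $\|z\|=t$, and*
$$\Big\|\frac zt-e\Big\|\le\Big(1-\frac1{16\kappa}\Big)\delta,\qquad\|x-u\|\le5\kappa^2t\delta. \tag{3.2}$$

*Proof.* Since $Y(0)=\lambda b$ and $\langle F0,b\rangle=-\|b\|^2$, we have $\psi_d(0)\le-\lambda\|b\|^2/2$. For $t>3R$, (1.1) gives
$$\|Y(td)\|\ge\langle td-\lambda F(td),d\rangle\ge t/2-\lambda\|F0\|>R .$$
Then $\psi_d(t)>0$ by Lemma 1.2(a).

Let $t$ be a zero, so that $\langle Fy,y\rangle=0$. By (1.1),
$$\begin{aligned}
\|w\|^2&=\|x-\lambda Fy\|^2-\|x-\lambda Fy-w\|^2\\
&=t^2-\|x-y\|^2-\|w-y\|^2+2\langle x-\lambda Fy-y,w-y\rangle .
\end{aligned}$$
Since $\langle x-\lambda Fx-y,w-y\rangle\le0$, the last term is at most $\|x-y\|\|w-y\|$. Hence
$$\|w\|^2\le t^2-\tfrac34\|x-y\|^2. \tag{3.3}$$
As $Y$ is $\frac32$-Lipschitz,
$$\lambda\|b\|\le\|Y(0)-y\|+\|y-x\|+\|x\|\le\big(\tfrac32+\tfrac2{\sqrt3}+1\big)t\le4t .$$
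By (3.1), $t\ge\|u\|/(8\kappa)$.

Because $\|w\|\le t$, we have $\|z\|=t$ and $z=w+ca$ with $c\ge0$. In particular $z\in K$. By (3.3),
$$c\ge t-\|w\|\ge\frac{3\|x-y\|^2}{8t}. \tag{3.4}$$

Write $y=tmg$ with $m\ge0$ and $\|g\|=1$. Both $\operatorname{dist}(g,\mathbb R_+e)$ and $\operatorname{dist}(e,\mathbb R_+g)$ are at least $\|g-e\|/2$. Also $\|y-u\|\ge tm\operatorname{dist}(g,\mathbb R_+e)$. So (1.4) yields
$$-\lambda\langle Fy,e\rangle\ge\frac{tm\|g-e\|^2}{8\kappa}. \tag{3.5}$$
By (1.1) and (3.1), $\langle z,e\rangle\ge\langle x-\lambda Fy,e\rangle+c/\kappa$. Combining this with (3.4) and (3.5), we get
$$\Big\langle\frac zt,e\Big\rangle-\langle d,e\rangle\ge\frac1{8\kappa}\big(m\|g-e\|^2+3\|d-mg\|^2\big). \tag{3.6}$$
Now use
$$\|d-mg\|^2=(1-m)^2+m\|d-g\|^2,\qquad\|g-e\|^2+3\|d-g\|^2\ge\tfrac34\delta^2,\qquad\delta\le2 .$$
The bracket in (3.6) is then at least $\frac34(m+(1-m)^2)\delta^2\ge\frac9{16}\delta^2$. Consequently $\|z/t-e\|^2\le(1-\frac1{8\kappa})\delta^2$, which gives the first estimate in (3.2).

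The left side of (3.6) is at most $\delta^2/2$, so $\|x-y\|\le(4\kappa/3)^{1/2}t\delta$. By (1.1), $y$ solves $CP(F+q,K)$ for
$$q=Fx-Fy-(x-y)/\lambda,\qquad\|q\|\le3L\|x-y\|.$$
Lemma 1.2(b) now gives $\|x-u\|\le(1+3\kappa)\|x-y\|\le5\kappa^2t\delta$. $\square$

**Lemma 3.2.** *For Algorithm 1.4, the numbers $\delta_n=\|d_n-e\|$ satisfy*
$$\delta_{n+1}\le\theta\delta_n+6000\kappa^4\eta_n/\|u\|, \tag{3.7}$$
$$\|z_{n+1}-u\|\le30\kappa^2R\,\delta_n+14\kappa\eta_n. \tag{3.8}$$

*Proof.* Use the notation of Lemma 3.1 with $d=d_n$ and $t=t_n$, and put $\eta=\eta_n$. Let $\tilde t=\|x_n^+\|$ and $\tilde w=(x_n^+-\lambda F(y_n^+))^+$. By nonexpansivity,
$$|\tilde t-t|\le\eta,\qquad\|y_n^+-y\|\le\tfrac32\|s_n\|+\|r_n\|,\qquad\|\tilde w-w\|\le2\eta .$$

Case 1. Suppose that $\eta\le t$. Put $A=\langle z,a\rangle$, $B=\langle W(\tilde t,\tilde w),a\rangle$ and $\Delta=|A-B|$. Then $A,B\ge0$, and
$$\Delta(A+B)\le|\tilde t^2-t^2|+\big|\|Q\tilde w\|^2-\|Qw\|^2\big|\le11t\eta .$$
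Thus $\Delta^2\le11t\eta$ and $\Delta A\le11t\eta$. By (3.1) and (3.2), $A\ge t(1/\kappa-\delta)$. Hence $\Delta\le11\kappa\eta+\kappa\delta\Delta$, and
$$\|z_{n+1}-z\|\le3\eta+\Delta\le14\kappa\eta+\kappa\delta\sqrt{11t\eta}. \tag{3.9}$$
Since $z\in K$ and $\|z\|=t$, we have $\|d_{n+1}-z/t\|\le2\|z_{n+1}-z\|/t$. This holds also when $z_{n+1}^+=0$. Using (3.2), $\delta\le2$ and
$$2\kappa\sqrt{11\eta/t}\le\frac1{32\kappa}+352\kappa^3\frac\eta t,$$
we obtain
$$\delta_{n+1}\le\theta\delta+732\kappa^3\eta/t. \tag{3.10}$$

Case 2. Suppose that $\eta>t$. Then (3.10) holds because $\delta_{n+1}\le2$. Moreover,
$$\|z_{n+1}-z\|\le\|\tilde w\|+\tilde t+\eta+t\le7\eta .$$

In both cases, (3.10) and $t\ge\|u\|/(8\kappa)$ give (3.7). In both cases we also have $\|z_{n+1}-z\|\le14\kappa\eta+4\kappa t\delta$. By (3.2),
$$\|z-u\|\le\|z-te\|+\big|t-\|u\|\big|\le6\kappa^2t\delta .$$
Since $t\le3R$, (3.8) follows. $\square$

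**Theorem 3.3.** *Let $F$ be $L$-Lipschitz and $h$-conically monotone on $K$, with $F0\notin K^*$. For every $z_0\in H$ and every choice of the zeros $t_n$ in Algorithm 1.4, the following hold:*

(a) *if $\eta_n=0$ for all $n$, then $\|z_{n+1}-u\|\le60\kappa^2R\,\theta^n$;*

(b) *if $\eta_n\to0$, then $\{z_n\}$ converges strongly to the unique solution $u$ of (1.2);*

(c) *if $\eta_n\to0$ and $\{f_n\},\{\varepsilon_n\}$ are as in Definition 1.5, then $f_n\to u$ if and only if $\varepsilon_n\to0$. In particular, the scheme is stable and weakly stable.*

*Proof.* Iterating (3.7), we get
$$\delta_n\le2\theta^n+\frac{6000\kappa^4}{\|u\|}\sum_{j<n}\theta^{n-1-j}\eta_j .$$
Together with (3.8), this proves (a) and (b).

The sequence $\{f_n\}$ is itself generated by Algorithm 1.4, with errors of total size at most $\eta_n+\varepsilon_n$. So $\varepsilon_n\to0$ implies $f_n\to u$ by (b). Conversely, if $f_n\to u$, then $f_n^+/\|f_n^+\|\to e$. By (3.8), the results of the steps applied to $f_n$ tend to $u$, whence $\varepsilon_n\to0$. $\square$

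**Remark 3.4.** Let $Fu=N(Tu,Au)$. As in [9], let $T,A$ have Lipschitz constants $\alpha,\beta$, and let $N$ have constants $\gamma,\delta$ in its two arguments. Suppose that $u\mapsto N(Tu,w)$ is $h_0$-conically monotone on $K$ for each $w$, and that $\delta\beta<h_0$. Since $P_{C(u,v)}$ is nonexpansive, our results apply with $h=h_0-\delta\beta$ and $L=\gamma\alpha+\delta\beta$.

This includes every problem covered by [9, Theorems 2.1 and 2.3]. There the first argument is $h_0$-strongly monotone, so $h_0\le\gamma\alpha$. The alternative condition (2.8) of [9] then forces $\rho>4/(\delta\beta+\gamma\alpha)>2/(\delta\beta)$, contrary to condition (2.6) there. Only the case $\delta\beta<h_0$ remains.

We finally count all evaluations, including those needed to find $t_n$.

**Theorem 3.5.** *Under the assumptions of Theorem 3.3, let $h$ and $L$ be known and let $0<\varepsilon\le R$. A point within distance $\varepsilon$ of $u$ can be computed with*
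$$O\big(\kappa\log(2\kappa)\log(2\kappa R/\varepsilon)\big)$$
*evaluations of $F$ and $P_K$. The implied constant is absolute.*

*Proof.* If $\|b\|\le h\varepsilon$, the point $0$ suffices by (3.1). Assume $\|b\|>h\varepsilon$, and put
$$\vartheta=1-\frac1{64\kappa},\qquad\tau_n=\frac{\vartheta^n\|b\|}{192000\,L\kappa^5}.$$
At stage $n$, find by bisection a number $\tilde t_n\ge0$ within $\tau_n$ of a zero $t_n$ of $\psi_{d_n}$. Take $x_n=\tilde t_nd_n$ and $r_n=p_n=0$, so that $\eta_n\le\tau_n$. By (3.1) and (3.7),
$$\delta_{n+1}\le\theta\delta_n+\frac{\vartheta^n}{32\kappa}.$$
Induction gives $\delta_n\le2\vartheta^n$, and (3.8) gives $\|z_{n+1}-u\|\le61\kappa^2R\vartheta^n$. Thus $O(\kappa\log(2\kappa R/\varepsilon))$ stages suffice.

Put $\sigma_n=10\kappa^2\vartheta^n$. By (3.2), every zero $t$ of $\psi_{d_n}$ satisfies
$$\big|t-\|u\|\big|\le\sigma_nt. \tag{3.11}$$

There are $O(\kappa\log2\kappa)$ stages with $n=0$ or $\sigma_{n-1}>1/2$. In these stages bisect $[0,4R]$. Since $R/\tau_n=O(\kappa^8R/\varepsilon)$, each costs $O(\log(2\kappa R/\varepsilon))$ evaluations.

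In any later stage, (3.11) and (3.1) show that all zeros of $\psi_{d_{n-1}}$ and $\psi_{d_n}$ lie within $2\sigma_{n-1}\|b\|/h$ of $\|u\|$. Since $\tau_{n-1}<\sigma_{n-1}\|b\|/h$, the interval
$$\big\{t\ge0:\ |t-\tilde t_{n-1}|\le5\sigma_{n-1}\|b\|/h\big\}$$
contains all zeros of $\psi_{d_n}$ in its interior. By Lemma 3.1, $\psi_{d_n}$ is negative at its left end and positive at its right end. Its length is $O(\kappa^8\tau_n)$, so bisection costs $O(\log2\kappa)$ evaluations. Adding the two contributions proves the theorem. $\square$

**Remark 3.6.** A standard shift construction (compare [13], [16]) shows that this bound is nearly optimal. Let $H=\ell^2$, let $K$ be $\ell^2$ or $\ell^2_+$, and let $U$ be the right shift. The mapping
$$Fx=\tfrac{L+h}2x-\tfrac{L-h}2Ux-e_1$$
is $L$-Lipschitz and $h$-strongly monotone. Its zero $u$ is a nonnegative geometric sequence with ratio $\frac{\kappa-1}{\kappa+1}$, and $\|u\|=R/\sqrt\kappa$.

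Consider a linear span method, that is, one which starts at $0$ and forms points by arbitrary linear combinations, projections and evaluations of $F$. The method of Theorem 3.5 with $z_0=0$ is of this kind. After $n$ evaluations of $F$, all its points are supported on the first $n$ coordinates. Its error is therefore at least $(\frac{\kappa-1}{\kappa+1})^nR/\sqrt\kappa$, and accuracy $\varepsilon$ requires
$$n\ge\frac{\kappa-1}2\log\frac R{\sqrt\kappa\,\varepsilon}.$$
For $\kappa\ge2$ and $\varepsilon\le R/\kappa$, Theorem 3.5 is thus optimal among linear span methods up to the factor $O(\log2\kappa)$. We do not know whether this factor can be removed.
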